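# The Geometric Gaussian Kaczmarz Method Can Converge with Order Arbitrarily Close to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric Gaussian Kaczmarz (GGK) method is known to converge at least linearly on consistent linear systems. This paper asks how much faster it can converge without terminating. We construct integer matrices on which, for every threshold $\eta\in(0,1)$ and an open cone of initial errors, GGK has Q-order arbitrarily close to three. For rational matrices the number three is optimal: the order is at most three for every rational initial error and for almost every real one. The effect requires special structure, since almost every real matrix admits no nonterminating Q-superlinear run.

**Keywords:** Gaussian Kaczmarz, Order of Convergence, Superlinear Convergence, Linear Systems

## 1. Introduction

Consider a consistent system of linear equations
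$$Ax=b, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has nonzero rows $A^{(1)},\dots,A^{(m)}$ and $b\in\mathbb R^m$. All norms without a subscript are Euclidean, and all arithmetic is exact. The Kaczmarz method [1] treats one equation at a time through the projection
$$x_{k+1}=x_k+\frac{b^{(i)}-A^{(i)}x_k}{\|A^{(i)}\|^2}\,(A^{(i)})^{\mathrm T}. \tag{2}$$

Strohmer and Vershynin [2] proved an expected linear rate for a random choice of $i$. Bai and Wu [3] made this choice greedy. Yang [4] based it on the distances
$$d_i^k=|b^{(i)}-A^{(i)}x_k|/\|A^{(i)}\|.$$
The block methods of [5] [6] project onto several equations at once by means of a pseudoinverse.

The Gaussian Kaczmarz step of Gower and Richtárik [7] projects onto one linear combination of the equations:
$$x_{k+1}=x_k+\frac{\zeta_k^{\mathrm T}(b-Ax_k)}{\|A^{\mathrm T}\zeta_k\|^2}A^{\mathrm T}\zeta_k. \tag{3}$$
Chen and Huang [8] took $\zeta_k$ to be the residual on a greedily chosen block. In the GGK method of Wen, Yin, Liao and Huang [9], the block consists of the rows with $(d_i^k)^2\ge\eta\max_j(d_j^k)^2$. Xiao, Yin and Zheng [10] studied this rule with other norms. The convergence theorems of [8] [9] [10] are all linear upper bounds for the error.

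It is natural to ask whether GGK can be faster than linear, and if so, what its highest order is. Its closest relatives suggest a negative answer. With all rows in the block, GGK is the minimal error method, whose error ratios are nondecreasing, like those of steepest descent [11] [12]. The projection methods of [1]–[6] cannot be Q-superlinear without terminating either (Theorem 3). Superlinear rates are known for gradient methods that use information from earlier steps. Examples are the R-order $\sqrt2$ of the Barzilai–Borwein method in two dimensions [13] and the recent results of Gu [14] on cyclic methods with Ritz step sizes. GGK keeps no such information.

In this paper we show that GGK can nevertheless converge faster than quadratically. It has order $(3+\sqrt5)/2\approx2.618$ on an open cone of initial errors for a $12\times6$ integer matrix, and larger integer matrices give orders tending to three. We also prove that, for rational matrices, three cannot be exceeded from a rational initial error or on a set of positive measure. To our knowledge, no nonterminating superlinear run was previously known for the methods of [8] [9] [10].

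Section 2 proves these results. Section 3 gives further sparse and dense examples and shows that the effect is not generic. Section 4 concludes.

## 2. The Order of the Geometric Gaussian Kaczmarz Algorithm

**Algorithm 1** states the method of [9] in an equivalent form.

> **Algorithm 1.** The GGK algorithm.
>
> **Data:** $A$, $b$, $x_0$, $\eta\in(0,1]$. For $k=0,1,\dots$, as long as $Ax_k\neq b$:
>
> 1. Set $\tau_k=\{i:\ d_i^k\ge\sqrt\eta\,\max_j d_j^k\}$.
> 2. Let $\zeta_k$ agree with $b-Ax_k$ on $\tau_k$ and vanish elsewhere.
> 3. Obtain $x_{k+1}$ from (3).

Let $x^*$ be the solution nearest to $x_0$, and let $e_k=x_k-x^*\in\operatorname{range}(A^{\mathrm T})$. Write $B_\tau=A_\tau^{\mathrm T}A_\tau$, where $A_\tau$ consists of the rows indexed by $\tau$. Then (3) becomes
$$e_{k+1}=e_k-\alpha_kB_{\tau_k}e_k,\qquad \alpha_k=\frac{e_k^{\mathrm T}B_{\tau_k}e_k}{\|B_{\tau_k}e_k\|^2}. \tag{4}$$
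Thus $e_{k+1}$ is the orthogonal projection of $e_k$ onto $(B_{\tau_k}e_k)^\perp$. It does not change when $B_{\tau_k}$ is multiplied by a positive number. Multiplying $e_0$ by a scalar multiplies every $e_k$ by that scalar. Theorem 1 of [9], with $\lambda_{\min}$ read as the smallest positive eigenvalue, shows that $e_k\to0$.

A run is *nonterminating* if $e_k\ne0$ for all $k$. Such a run is *Q-superlinear* if $\|e_{k+1}\|/\|e_k\|\to0$. With $L_k=-\ln\|e_k\|$, its *Q-order* and *R-order* are, respectively,
$$\liminf_{k\to\infty}L_{k+1}/L_k\qquad\text{and}\qquad\liminf_{k\to\infty}L_k^{1/k};$$
see [15]. The Q-order is at most the R-order. If the Q-order exceeds $p$, then $\|e_{k+1}\|\le\|e_k\|^p$ for all large $k$.

### 2.1. Matrices with Order Close to Three

Fix $N\ge3$ and denote the standard basis of $\mathbb R^{2N}$ by $f_0,\dots,f_{N-1},h_0,\dots,h_{N-1}$. Let $\nu$ be the power of two with $N<\nu\le2N$. The Sylvester–Hadamard matrix of order $\nu$ has orthogonal columns with entries $\pm1$, and its first column consists of ones. Let $\sigma^0,\dots,\sigma^{N-1}$ be its next $N$ columns.

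The matrix $A_N$ consists of $N$ groups of $\nu$ rows. For $0\le j<N$, the rows of group $j$ are
$$f_j+2\sigma_i^jh_j+\sum_{l\ne j}\sigma_i^lh_l,\qquad i=1,\dots,\nu. \tag{5}$$
All entries belong to $\{0,\pm1,\pm2\}$, and all rows have the same norm. The matrix $B_\tau$ of group $j$ is
$$\nu\Big(f_jf_j^{\mathrm T}+4h_jh_j^{\mathrm T}+\sum_{l\ne j}h_lh_l^{\mathrm T}\Big). \tag{6}$$
In particular, $A_N$ has full column rank.

For $\eta\in(0,1)$ put $\delta=\frac18\min\{\sqrt\eta,1-\sqrt\eta\}\le\frac1{16}$. Let $\Omega$ be the set of vectors $(u,v)\in\mathbb R^N\times\mathbb R^N$ with no zero coordinate such that, in the list
$$u_0,\ u_1,\dots,u_{N-2},\ \ v_{N-1},\ \ u_{N-1},\ \ v_{N-2},\dots,v_1,\ v_0, \tag{7}$$
each term after the first is smaller in modulus than $\delta$ times its predecessor. This is a nonempty open cone.

The mechanism is as follows. When the error is close to an eigenspace of (6), step (4) multiplies its whole component in that eigenspace by roughly the square of the angle. The $h$-coordinates accumulate these factors and determine the later angles. The logarithm of each angle is then about twice the sum of the preceding logarithms, which gives growth by a factor close to three.

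**Theorem 1.** Let $N\ge3$, $\eta\in(0,1)$, $A=A_N$ and $e_0\in\Omega$. Then Algorithm 1 does not terminate, and there is $c>0$ such that
$$L_k=c\lambda_N^k+O(k^2). \tag{8}$$
Here $\lambda_N$ is the only root in $(2,3)$ of $z^N(3-z)=3z-1$. The Q-order and the R-order both equal $\lambda_N$, and $3-2^{3-N}<\lambda_N<3$.

*Proof.* We use the moving coordinates
$$u_l^k=f_{k+l}^{\mathrm T}e_k,\qquad v_l^k=h_{k+l}^{\mathrm T}e_k,\qquad 0\le l<N,$$
with the indices of $f$ and $h$ taken modulo $N$. We first show by induction that $(u^k,v^k)\in\Omega$. Assume this for some $k$ and omit the superscript.

The moduli of all coordinates other than $u_0$ sum to less than $2\delta|u_0|$. By (5), the absolute residuals of the rows in group $k\bmod N$ lie between $(1-4\delta)|u_0|$ and $(1+4\delta)|u_0|$. All other absolute residuals are less than $4\delta|u_0|$. The choice of $\delta$ gives
$$\frac{1-4\delta}{1+4\delta}\ge1-8\delta\ge\sqrt\eta,\qquad 4\delta\le\frac{\sqrt\eta}2<\sqrt\eta\,(1-4\delta).$$
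Since the row norms are equal, $\tau_k$ is exactly group $k\bmod N$.

Put $w=u_0^2+\sum_{l\ge1}v_l^2$. By (4) and (6), $\nu\alpha_k=(w+4v_0^2)/(w+16v_0^2)$. Define the positive numbers
$$\varepsilon_k=1-\nu\alpha_k=\frac{12v_0^2}{w+16v_0^2},\qquad \beta_k=4\nu\alpha_k-1=\frac{3w}{w+16v_0^2}.$$
The step is then
$$\begin{aligned}u^{k+1}&=(u_1,\dots,u_{N-1},\ \varepsilon_ku_0),\\ v^{k+1}&=(\varepsilon_kv_1,\dots,\varepsilon_kv_{N-1},\ -\beta_kv_0).\end{aligned} \tag{9}$$
No new coordinate vanishes, and the new list (7) is
$$u_1,\dots,u_{N-1},\ \ -\beta_kv_0,\ \ \varepsilon_ku_0,\ \ \varepsilon_kv_{N-1},\dots,\varepsilon_kv_1.$$
Every required inequality that does not involve $\beta_kv_0$ is inherited from the old list. The other two hold because $N\ge3$ and
$$\frac{\beta_k|v_0|}{|u_{N-1}|}<3\delta^{N-1}<\delta,\qquad \frac{\varepsilon_k|u_0|}{\beta_k|v_0|}=\frac{4|u_0v_0|}{w}<4\delta^{2N-1}<\delta.$$
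This completes the induction and shows that the run does not terminate.

Now let $T_k=\ln|u_0^k/v_0^k|>0$. On $\Omega$ we have $u_0^2\le w\le w+16v_0^2\le2u_0^2$, so
$$6\exp(-2T_k)\le\varepsilon_k\le12\exp(-2T_k),\qquad \tfrac32\le\beta_k\le3. \tag{10}$$
Since $|u_1^k/v_1^k|>16$, it follows from (9) that
$$T_{k+1}=\ln|u_1^k/v_1^k|-\ln\varepsilon_k\ge2T_k. \tag{11}$$
Applying (9) $N$ times gives
$$u_0^{k+N}=\varepsilon_ku_0^k,\qquad v_0^{k+N}=-\beta_k\,\varepsilon_{k+1}\cdots\varepsilon_{k+N-1}\,v_0^k. \tag{12}$$
Together with (10), this yields
$$T_{k+N}=2(T_{k+N-1}+\dots+T_{k+1})-T_k+O(1). \tag{13}$$

The characteristic polynomial $P$ of (13) satisfies
$$(z-1)P(z)=z^N(z-3)+3z-1.$$
The right side is negative at $2$ and positive at $3$. It therefore has a root $\lambda_N\in(2,3)$, and substitution shows that $1/\lambda_N$ is also a root. On the unit circle the function $z^N(3-z)/(3z-1)$ has modulus one and winding number $N-1$. Hence it equals $1$ at no fewer than $N-1$ distinct points of the circle. This accounts for all $N+1$ roots of $(z-1)P(z)$. Thus the roots of $P$ are simple, and only $\lambda_N$ lies outside the closed unit disk.

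Diagonalizing (13) gives scalar recurrences $t_{k+1}=zt_k+O(1)$, one for each root $z$ of $P$. Their solutions are $O(k)$ when $|z|\le1$. When $z=\lambda_N$, they are a constant times $\lambda_N^k$ plus $O(1)$. Hence
$$T_k=c_0\lambda_N^k+O(k),$$
and (11) forces $c_0>0$.

On $\Omega$ we have $L_k=-\ln|u_0^k|+O(1)$. By (10) and (12), $L_{k+N}=L_k+2T_k+O(1)$. Summing over each residue class modulo $N$ gives (8) with $c=2c_0/(\lambda_N^N-1)$. Finally,
$$3-\lambda_N=\frac{3\lambda_N-1}{\lambda_N^N}<\frac8{2^N}.\qquad\square$$

Theorem 1 applies to every consistent right-hand side if the start is chosen suitably. Indeed, for any $\omega\in\Omega$, the choice $x_0=R\omega$ gives $e_0\in\Omega$ for all large $R$. With $x_0=0$, the theorem applies whenever $x^*\in\Omega$.

The proof also permits a threshold that varies in a compact subinterval of $(0,1)$, with $\delta$ adjusted to its endpoints. This covers the method of [8]. For equal row norms its threshold is
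$$\eta_k=\frac12+\frac{\sum_i(d_i^k)^2}{2m\max_i(d_i^k)^2},$$
and the residual estimates above give $\frac12\le\eta_k\le\frac12+\frac12\left(\frac1N+\frac19\right)<\frac34$.

### 2.2. The Upper Bound for Rational Matrices

We next compare the smallness of the error with the growth of degrees and denominators. This way of bounding an order of convergence goes back to the work of Paterson [16] and Kung [17] on iterations for algebraic numbers. For real initial errors we use an elementary form of a standard estimate for small values of polynomials.

**Lemma 1.** Let $Q$ be a nonzero polynomial with integer coefficients and total degree at most $d$. If $t$ is uniform on $[-1,1]^r$ and $0<\gamma<1$, then $\Pr(|Q(t)|<\gamma^d)\le d\gamma$.

*Proof.* We use induction on $r$. For $r=0$ we have $|Q|\ge1$. For $r\ge1$, let $Q$ have degree $j$ in $t_r$ and leading coefficient $Q_1(t_1,\dots,t_{r-1})$. Then $\deg Q_1\le d-j$, so $|Q_1|\ge\gamma^{d-j}$ except with probability at most $(d-j)\gamma$.

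Fix $t_1,\dots,t_{r-1}$ with $|Q_1|\ge\gamma^{d-j}$ and factor $Q=Q_1\prod_{i=1}^j(t_r-z_i)$ over $\mathbb C$. Each event $|t_r-z_i|<\gamma$ has probability at most $\gamma$. Outside these $j$ events, $|Q|\ge\gamma^d$. $\square$

**Theorem 2.** Let $A$ have rational entries and let $\eta\in(0,1]$.

(a) If $e_0$ is rational, which holds when $b$ and $x_0$ are rational, then Algorithm 1 either terminates or satisfies $L_k=O(3^k)$.

(b) For Lebesgue-almost every $e_0\in\operatorname{range}(A^{\mathrm T})$, Algorithm 1 either terminates or satisfies $L_k=O(k3^k)$.

In both cases a nonterminating run has Q-order and R-order at most three.

*Proof.* Multiplying (1) by a common denominator does not change the iteration, so assume that $A$ is an integer matrix. Define $y_0=e_0$ and
$$y_{k+1}=\|B_{\tau_k}y_k\|^2y_k-(y_k^{\mathrm T}B_{\tau_k}y_k)B_{\tau_k}y_k. \tag{14}$$
For a nonterminating run, (4) gives
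$$e_k=y_k\Big/\prod_{j<k}\|B_{\tau_j}y_j\|^2.$$
Let $K=\|A\|^2$ and $M=\max\{1,K\|e_0\|\}$. The vector $y_{k+1}/\|B_{\tau_k}y_k\|^2$ is an orthogonal projection of $y_k$, so $K\|y_{k+1}\|\le(K\|y_k\|)^3$. Hence $\|B_{\tau_j}y_j\|\le K\|y_j\|\le M^{3^j}$, and
$$\|e_k\|\ge M^{-3^k}\|y_k\|. \tag{15}$$

In case (a), scale $e_0$ to an integer vector. Every $y_k$ is then a nonzero integer vector, and (15) proves the claim.

For (b), write $e_0=Zt$, where the columns of the integer matrix $Z$ form a basis of $\operatorname{range}(A^{\mathrm T})$. By homogeneity it suffices to take $t$ uniform on $[-1,1]^r$, where $r=\operatorname{rank}A$. There are at most $2^{mk}$ sequences $(\tau_0,\dots,\tau_{k-1})$. For each of them, (14) expresses the $n$ entries of $y_k$ as integer polynomials in $t$ of degree at most $3^k$.

Apply Lemma 1 with $d=3^k$ and $\gamma_k=(6\cdot2^m)^{-k}$ to those polynomials that are not identically zero. The probability that one of them has modulus less than $\gamma_k^{3^k}$ is at most
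$$n2^{mk}3^k\gamma_k=n2^{-k}.$$
By the Borel–Cantelli lemma, for almost every $t$ this happens for only finitely many $k$. In a nonterminating run some entry of $y_k$ is nonzero, so it is the value of one of these polynomials. Thus $\|y_k\|\ge\gamma_k^{3^k}$ for all large $k$, and (15) gives $L_k=O(k3^k)$. $\square$

Since $\Omega$ is open and contains rational points, Theorems 1 and 2 give the following answer.

**Corollary 1.** Fix $\eta\in(0,1)$. The supremum of the Q-orders of nonterminating GGK runs with rational $A$, $b$ and $x_0$ is exactly three. The supremum of the numbers $p$ for which some rational matrix has nonterminating runs of Q-order at least $p$ from a set of initial errors of positive measure is also three. Both statements hold for the R-order as well.

### 2.3. Comparison with Related Methods

Theorem 1 needs both the residual weights and the changing blocks. Part (b) below is the classical monotonicity of the error ratios [11] [12], which we will use again in Section 3.

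**Theorem 3.** A nonterminating error sequence is not Q-superlinear in either of the following cases.

(a) It satisfies $e_{k+1}=S_ke_k$, where the $S_k$ belong to a fixed finite set of $n\times n$ matrices.

(b) It satisfies (4), and $\tau_k$ is eventually constant.

*Proof.* (a) There are finitely many products $S$ of at most $n$ matrices from the set, including the empty product. Hence there are constants $0<c_1\le c_2$ such that
$$c_1\operatorname{dist}(e,\ker S)\le\|Se\|\le c_2\operatorname{dist}(e,\ker S)$$
for all these products and all $e$. Fix $k$. The kernels of $S_{k+j-1}\cdots S_k$, for $j=0,\dots,n$, form a nondecreasing chain. They are proper subspaces because $e_{k+n}\ne0$, so two consecutive ones coincide. Therefore $\|e_{k+j+1}\|\ge(c_1/c_2)\|e_{k+j}\|$ for some $j<n$.

(b) Let $B$ be the eventual value of $B_{\tau_k}$. For large $k$ we have $e_{k+1}\perp Be_k$, and so
$$e_k^{\mathrm T}e_{k+2}=e_k^{\mathrm T}e_{k+1}-\alpha_{k+1}(Be_k)^{\mathrm T}e_{k+1}=\|e_{k+1}\|^2.$$
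By the Cauchy–Schwarz inequality, the positive ratios $\|e_{k+1}\|/\|e_k\|$ are eventually nondecreasing. $\square$

Case (a) includes the iteration (2) and the pseudoinverse block methods, under every rule for selecting rows or blocks.

## 3. Examples

**Table 1** lists the first orders supplied by Theorem 1. The values in both tables of this section are rounded evaluations of the formulas in this paper, not floating-point experiments.

**Table 1.** Size of $A_N$ and order of GGK on $\Omega$.

| $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Size | $12\times6$ | $32\times8$ | $40\times10$ | $48\times12$ | $56\times14$ |
| $\lambda_N$ | 2.618 | 2.890 | 2.966 | 2.989 | 2.996 |

### 3.1. Examples with Sparse Matrices

Three unknowns and two nonzero entries per row already allow an order greater than one. In this subsection $f_0,\dots,f_{n-1}$ is the standard basis of $\mathbb R^n$, with indices modulo $n$.

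**Theorem 4.** Let $n\ge3$ and $0<s<\sqrt\eta<1$, and let $A$ have the $2n$ rows $f_j\pm sf_{j-1}$. On a nonempty open cone of initial errors, GGK does not terminate and has Q-order $\rho$, where $\rho>1$ solves
$$\rho^{n-1}=\rho^{n-2}+\dots+\rho+1.$$
For $n=3$ this is the golden ratio.

*Proof.* Write $z_l=f_{k+l}^{\mathrm T}e_k$. Consider the cone $0<|z_{l+1}|<\delta'|z_l|$, $0\le l\le n-2$, where $\delta'<1$. As $\delta'\to0$, the absolute residuals divided by $|z_0|$ tend uniformly to $1$ for the rows $f_k\pm sf_{k-1}$, to $s$ for the next pair, and to $0$ for all others. For small $\delta'$ the block is therefore exactly the first pair.

Put $q=s^2$, $x=z_0$ and $y=z_{n-1}$. By (4), the next moving coordinates are
$$\left(z_1,\dots,z_{n-2},\ \frac{(1-q)x^2y}{x^2+q^2y^2},\ -\frac{q(1-q)xy^2}{x^2+q^2y^2}\right). \tag{16}$$
The penultimate entry is $y$ times a number in $[(1-q)/2,1]$. The ratio of the last entry to it has modulus $q|y/x|<\delta'$. Hence the cone is invariant and the run does not terminate.

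Let $G^k$ be the positive vector with entries $G_l^k=\ln|z_l/z_{l+1}|$, $0\le l\le n-2$. By (16), $G^{k+1}=CG^k+\xi_k$, where the vectors $\xi_k$ are bounded and nonnegative, and
$$C(g_0,\dots,g_{n-2})=(g_1,\dots,g_{n-2},\ g_0+\dots+g_{n-2}).$$
The matrix $C$ is primitive with Perron root $\rho>1$. By the Perron–Frobenius theorem and the convergence of $\sum_k\rho^{-k}\xi_k$, the vectors $\rho^{-k}G^k$ have a positive limit. Since $L_{k+1}-L_k=G_0^k+O(1)$, so does $\rho^{-k}L_k$. $\square$

**Table 2** evaluates (16) for $n=3$, $s=1/2$ and $e_0=(1,10^{-2},10^{-4})$. It uses the threshold $\eta=0.3$ of [9], for which $\delta'=0.04$ is admissible.

**Table 2.** Errors of GGK for the $6\times3$ example.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\lVert e_k\rVert$ | $1.0\cdot10^{-2}$ | $7.5\cdot10^{-5}$ | $1.4\cdot10^{-9}$ | $4.9\cdot10^{-17}$ | $8.1\cdot10^{-30}$ | $1.2\cdot10^{-50}$ |

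### 3.2. Examples with Dense Matrices

For equally spaced directions in the plane, no restriction on the start is needed.

**Theorem 5.** Let $m$ be even, let $\eta\in(0,1)$, and let $A$ have the rows $(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$, $0\le j<m$. Every GGK run either terminates within two steps or satisfies
$$\|e_{k+1}\|/\|e_k\|\sim cq^k$$
for some $c>0$ and $q\in(0,1)$. If $m$ is sufficiently large in terms of $\eta$, termination occurs only for initial errors on finitely many lines.

*Proof.* Put $\psi_j=j\pi/m$ for $j\in\mathbb Z$, and identify indices modulo $m$ with rows. An error with polar angle $\varphi$ selects the indices satisfying
$$|\varphi-\psi_j|\le\omega(\varphi):=\arccos\!\big(\sqrt\eta\,\cos\operatorname{dist}(\varphi,\tfrac\pi m\mathbb Z)\big)<\tfrac\pi2.$$
The function $\omega$ is Lipschitz with constant at most one, so both $\varphi-\omega(\varphi)$ and $\varphi+\omega(\varphi)$ are nondecreasing. Hence the angles that select a given block $\{j_1,\dots,j_2\}$ form an interval $I$.

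Reflection in the direction $\psi=(\psi_{j_1}+\psi_{j_2})/2$ preserves the set of row directions and the block. So $I$ is symmetric about $\psi$, and $B_\tau$ has eigenvectors in the directions $\psi$ and $\psi+\pi/2$. If the block has $r$ rows, the corresponding eigenvalues satisfy
$$\mu_1-\mu_2=\sum_{j=j_1}^{j_2}\cos2(\psi_j-\psi)=\frac{\sin(r\pi/m)}{\sin(\pi/m)}.$$
Thus $q=\mu_2/\mu_1$ lies in $[0,1]$, and it lies in $(0,1)$ exactly when $1<r<m$.

Write $\varphi=\psi+\gamma$, so that $|\gamma|<\pi/2$, and put $\gamma'=\arctan(q\tan\gamma)$. Step (4) multiplies the error norm by $|\sin(\gamma-\gamma')|$. The new direction is $\psi+\gamma'+\pi/2$ modulo $\pi$. Here $\psi+\gamma'\in I$, because $\gamma'$ lies between $0$ and $\gamma$. Since $m$ is even, rotation by $\pi/2$ preserves the set of row directions. The next block is therefore the rotated block, with the same $q$. By induction,
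$$\tan\gamma_k=q^k\tan\gamma_0,\qquad \|e_{k+1}\|=|\sin(\gamma_k-\gamma_{k+1})|\,\|e_k\|.$$
If $q\in\{0,1\}$ or $\gamma_0=0$, the run ends within two steps. Otherwise the claim holds with $c=(1-q)|\tan\gamma_0|$.

As $m\to\infty$, $\omega$ tends uniformly to $\arccos\sqrt\eta\in(0,\pi/2)$. For large $m$ we then always have $1<r<m$. Termination requires $\gamma_0=0$, so the initial angle must lie in $\frac\pi{2m}\mathbb Z$. $\square$

All these examples rely on exact orthogonality between eigenvectors of different blocks. The next result shows that matrices with independent Gaussian entries, such as the dense test matrices of [9], almost surely lack this structure.

**Theorem 6.** For Lebesgue-almost every $A\in\mathbb R^{m\times n}$, no choice of $\eta$, consistent $b$ and $x_0$ gives a nonterminating Q-superlinear GGK run.

*Proof.* Suppose that $A$ has such a run. By Theorem 3(b), there are sets $\tau\ne\tau'$ with $(\tau_k,\tau_{k+1})=(\tau,\tau')$ infinitely often. The number $1/\alpha_k$ lies between the smallest and largest positive eigenvalues of $B_{\tau_k}$. Along a subsequence of these times, $\alpha_k$ and $\alpha_{k+1}$ therefore have positive limits, while $e_k/\|e_k\|\to v$ and $e_{k+1}/\|e_{k+1}\|\to v'$.

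By (4) and Q-superlinearity, $v$ and $v'$ are eigenvectors of $B_\tau$ and $B_{\tau'}$ with positive eigenvalues. The relation $e_{k+1}\perp B_\tau e_k$ gives $v'\perp v$. It remains to show that, for fixed $\tau\neq\tau'$, the matrices having such a pair of eigenvectors form a null set. This set is semialgebraic and hence measurable.

By symmetry assume that there is $i\in\tau'\setminus\tau$, and put $C=B_{\tau'\setminus\{i\}}$. Fix all rows except row $i$. For almost every such choice the positive eigenvalues of $B_\tau$ are simple, and so are those of $C$. There are then finitely many unit candidates for $v$.

Write row $i$ as $ta^{\mathrm T}$ with $\|a\|=1$ and $t>0$. Almost every $a$ is orthogonal to no candidate $v$ and to no eigenvector of $C$ with a positive eigenvalue. Fix such an $a$. If $B_{\tau'}v'=\mu v'$ with $\mu>0$, then
$$(\mu I-C)v'=t^2(a^{\mathrm T}v')\,a.$$
We have $a^{\mathrm T}v'\ne0$, since otherwise $v'$ would be an eigenvector of $C$ with positive eigenvalue orthogonal to $a$. Also $\mu$ is not an eigenvalue of $C$, since the equation would make a corresponding eigenvector orthogonal to $a$. Thus $v'$ is a multiple of $(\mu I-C)^{-1}a$, and
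$$v^{\mathrm T}(\mu I-C)^{-1}a=0,\qquad t^2a^{\mathrm T}(\mu I-C)^{-1}a=1.$$
The rational function in the first equation is asymptotic to $v^{\mathrm T}a/\mu$ as $\mu\to\infty$, so it has finitely many zeros. By the second equation, each zero determines at most one $t>0$. Fubini's theorem finishes the proof. $\square$

## 4. Conclusion

For every threshold in $(0,1)$, the GGK method attains orders of convergence arbitrarily close to three on open cones of initial errors for explicit integer matrices. For rational matrices, three is the exact supremum both over rational initial errors and over sets of initial errors of positive measure. The effect depends on special structure and does not imply an advantage on general systems. We have not determined whether the Q-order can exceed three for irrational matrices or on the exceptional null set of Theorem 2. It also remains open whether some matrix gives an order close to three from almost every start.

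## References

[1] Kaczmarz, S. (1937) Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres*, **35**, 355-357.

[2] Strohmer, T. and Vershynin, R. (2009) A Randomized Kaczmarz Algorithm with Exponential Convergence. *Journal of Fourier Analysis and Applications*, **15**, 262-278.

[3] Bai, Z.Z. and Wu, W.T. (2018) On Greedy Randomized Kaczmarz Method for Solving Large Sparse Linear Systems. *SIAM Journal on Scientific Computing*, **40**, A592-A606.

[4] Yang, X. (2021) A Geometric Probability Randomized Kaczmarz Method for Large Scale Linear Systems. *Applied Numerical Mathematics*, **164**, 139-160.

[5] Needell, D. and Tropp, J.A. (2014) Paved with Good Intentions: Analysis of a Randomized Block Kaczmarz Method. *Linear Algebra and Its Applications*, **441**, 199-221.

[6] Niu, Y.Q. and Zheng, B. (2020) A Greedy Block Kaczmarz Algorithm for Solving Large-Scale Linear Systems. *Applied Mathematics Letters*, **104**, 106294.

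[7] Gower, R.M. and Richtárik, P. (2015) Randomized Iterative Methods for Linear Systems. *SIAM Journal on Matrix Analysis and Applications*, **36**, 1660-1690.

[8] Chen, J.Q. and Huang, Z.D. (2022) On a Fast Deterministic Block Kaczmarz Method for Solving Large-Scale Linear Systems. *Numerical Algorithms*, **89**, 1007-1029.

[9] Wen, L., Yin, F., Liao, Y.M. and Huang, G.X. (2021) A Geometric Gaussian Kaczmarz Method for Large Scaled Consistent Linear Equations. *Journal of Applied Mathematics and Physics*, **9**, 2954-2965.

[10] Xiao, A.Q., Yin, J.F. and Zheng, N. (2022) On Fast Greedy Block Kaczmarz Methods for Solving Large Consistent Linear Systems. arXiv:2210.05128.

[11] Akaike, H. (1959) On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method. *Annals of the Institute of Statistical Mathematics*, **11**, 1-16.

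[12] Pronzato, L., Wynn, H.P. and Zhigljavsky, A.A. (2006) Asymptotic Behaviour of a Family of Gradient Algorithms in $\mathbb R^d$ and Hilbert Spaces. *Mathematical Programming*, **107**, 409-438.

[13] Barzilai, J. and Borwein, J.M. (1988) Two-Point Step Size Gradient Methods. *IMA Journal of Numerical Analysis*, **8**, 141-148.

[14] Gu, R. (2026) Superlinear Convergence of Cyclic Gradient Methods with Historical Ritz Step Sizes. arXiv:2610.32705.

[15] Potra, F.A. (1989) On Q-Order and R-Order of Convergence. *Journal of Optimization Theory and Applications*, **63**, 415-431.

[16] Paterson, M.S. (1972) Efficient Iterations for Algebraic Numbers. In: *Complexity of Computer Computations*, Plenum Press, New York, 41-52.

[17] Kung, H.T. (1973) A Bound on the Multiplicative Efficiency of Iteration. *Journal of Computer and System Sciences*, **7**, 334-342.
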